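\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\mathrm{var}}
\newcommand{\std}{\mathrm{std}}
\def\P{\mathbb{P}}

\title{Optimal accuracy of the studentized bootstrap for a finite population total}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The multinomial bootstrap of Wang, Kim and Peng approximates the distribution of a studentized survey estimator, with a stated error of $o_p(n^{-1/2})$. We determine how far this can be improved under Poisson sampling and with-replacement probability-proportional-to-size sampling, assuming comparable selection probabilities, a nondegenerate variance and a bounded eighth moment. Under a weak Cram\'er condition with exponent $b\ge0$, the uniform error of the bootstrap is $O_p(n^{-1/2-1/(b+2)})$. For sampling fractions up to $1/4$, no estimator of the distribution function has a better worst-case rate. The familiar rate $n^{-1}$ is therefore out of reach for every $b>0$. The loss is caused by studentization, and it occurs in simple populations. If the values $0$, $1$ and $\sqrt2$ are equally frequent, the probabilities are equal and $N^{1/2}\le n\le N/4$, the bootstrap error has exact order $n^{-3/4}$, while the Edgeworth remainder without studentization is $O\{n^{-1}(\log n)^{1/2}\}$.
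\end{abstract}

\section{Introduction}

The studentized bootstrap is valued because it improves on the normal approximation. For independent and identically distributed data with enough moments, its error is $O_p(n^{-1})$ under Cram\'er's condition \citep{hall}. A finite population is discrete, so it never satisfies that condition literally, and the attainable rate has to be worked out separately.

In survey sampling, second-order theory for simple and stratified random sampling goes back to \citet{bs} and \citet{bbh}. \citet{wkp} proposed a bootstrap that rebuilds the population by multinomial sampling. They stated an error of $o_p(n^{-1/2})$ under Poisson sampling, simple random sampling and probability-proportional-to-size (PPS) sampling. A journal version is \citet{wpk}; our references are to the 2019 version.

More is known for independent and identically distributed observations. For Student's statistic, \citet{bp} obtained the error $o(n^{-1/2})$ for non-lattice laws with a third moment. \citet{bgz} obtained the Edgeworth remainder $O(n^{-1})$ for symmetric statistics whose linear part satisfies Cram\'er's condition. Between these assumptions lie the weak Cram\'er conditions \citep{ap}, in which the characteristic function satisfies $1-|\chi(t)|\ge c|t|^{-b}$ for large $|t|$. For \emph{standardized sums} with a fourth moment, \citet{bobkov} showed that the remainder is then $O(n^{-1})$ if $b<2$. For $b\ge2$ he showed that the condition is equivalent, up to logarithms, to a remainder $O(n^{-1/2-1/b})$. We know of no corresponding sharp rate for a studentized statistic.

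Two earlier examples are close to ours. \citet{gz} found oscillating terms in the expansion of a self-normalized sum of lattice variables. An example in \citet{bgz}, discussed further by \citet{bg}, shows that the linear and quadratic parts of a specially built statistic can together produce a nearly lattice law, with fluctuations of order $n^{-1}$. We show that ordinary studentization produces such an interaction, at much larger orders.

Our results concern Poisson and PPS sampling with comparable probabilities, a nondegenerate variance and a bounded eighth moment. There are three contributions.
\begin{enumerate}
\item We bound the Edgeworth remainder and the bootstrap error in terms of one smoothness parameter. Under a weak Cram\'er condition the bound is $O(n^{-1/2-1/(b+2)})$, with no logarithmic factor.
\item For $n\le N/4$, we prove a matching lower bound for \emph{every} estimator of the distribution function, at any prescribed nonzero argument. In the worst case, studentization thus replaces $b$ by $b+2$ in Bobkov's exponent.
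\item For equal probabilities and $N^{1/2}\le n\le N/4$, we show that the effect also appears in the coverage of the one-sided bootstrap limit. We further show that a population with three fixed values can have bootstrap error of exact order $n^{-3/4}$.
\end{enumerate}

Section 2 describes the designs and the bootstrap. Sections 3 and 4 give the optimal rates for the two designs. Section 5 contains the examples, and Section 6 concludes. All proofs are in Section 7.

\section{Sampling designs and the bootstrap}

The population is $\{y_1,\ldots,y_N\}$, with total $Y$ and mean $\bar Y$. Let $I_i$ count the selections of unit $i$, and let $\pi_i=E(I_i)$. Under Poisson sampling, the $I_i$ are independent Bernoulli variables and $n=\sum_i\pi_i$ is the expected sample size. Under PPS sampling, $n$ independent draws are made with probabilities $p_i$, so $\pi_i=np_i$. Write
$$f=n/N,\qquad w_i=fy_i/\pi_i .$$
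By \emph{equal probabilities} we mean $\pi_i=f$ for all $i$, in which case $w_i=y_i$.

The estimator of $Y$ is $\hat Y=\sum_iI_iy_i/\pi_i$. The variance estimators for the two designs are
$$\hat V=\sum_iI_i(1-\pi_i)y_i^2/\pi_i^2\quad\text{and}\quad \hat V=n^{-2}\sum_iI_i(y_i/p_i-\hat Y)^2,$$
respectively. Let $T=\hat V^{-1/2}(\hat Y-Y)$, with $T=0$ if $\hat V=0$. The target is $F(z)=\P(T\le z)$.

The method of \citet{wkp} can be written as follows.
\begin{enumerate}
\item[Step 1.] Put $\hat N=\sum_iI_i/\pi_i$. Make $N$ independent draws, taking unit $i$ with probability $I_i/(\pi_i\hat N)$. The resulting pairs $(y_j^*,\pi_j^*)$ form the bootstrap population, with total $Y^*$.
\item[Step 2.] Sample from that population, using inclusion probabilities $\pi_j^*$ in the Poisson case and $n$ draws with probabilities proportional to $\pi_j^*$ in the PPS case. Compute the statistic $T^*$, centered at $Y^*$.
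\item[Step 3.] Replicate Steps 1 and 2.
\end{enumerate}
Let $F^*$ be the distribution function of $T^*$ given the bootstrap population. Let $\bar F=E_*(F^*)$, where $E_*$ is expectation given the sample. The theorems of \citet{wkp} concern $F^*$, and Step 3 yields $\bar F$ as the number of replicates tends to infinity. For an empty sample we take both to be the standard normal distribution function $\Phi$, whose density is $\phi$. With $\|\cdot\|$ the supremum norm, Jensen's inequality gives
\begin{equation}\label{jensen}
E\|\bar F-F\|\le E\|F^*-F\|.
\end{equation}
An \emph{estimator} of $F$ may use $N$, all the $\pi_i$, the labels and values in the sample, and independent randomization.

\section{Optimal rate for Poisson sampling}

Define
$$V=\sum_i\pi_i(1-\pi_i)w_i^2,\quad \mu=\sum_i\pi_i(1-\pi_i)(1-2\pi_i)w_i^3,\quad \tau=\sum_i\pi_i(1-\pi_i)^2w_i^3 .$$
The Edgeworth approximation of \citet{wkp} is
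\begin{equation}\label{G}
G(z)=\Phi(z)+V^{-3/2}\left\{\frac{\mu}{6}(1-z^2)+\frac{\tau}{2}z^2\right\}\phi(z).
\end{equation}
For comparison, let $F^{\std}$ be the distribution function of $(\hat Y-Y)/\{\var(\hat Y)\}^{1/2}$. Its Edgeworth approximation $G^{\std}$ is \eqref{G} without the term in $\tau$. We measure the distance from a lattice of span $2\pi/t$ by
$$D(t)=\sum_i\pi_i(1-\pi_i)\{1-\cos(tw_i)\}.$$

The following conditions involve a constant $K\ge1$, a number $\lambda\in[2,\sqrt n]$ that may depend on $n$, and a constant $b\ge0$.
\begin{enumerate}
\item[(A1)] $n\le N$, and $f/K\le\pi_i\le Kf$ for all $i$.
\item[(A2)] $V\ge n/K$.
\item[(A3)] $N^{-1}\sum_iy_i^8\le K$.
\item[(A4)] $D(t)\ge\lambda^2/K$ for $1\le t\le\lambda$.
\item[(A5)] $D(t)\ge nt^{-b}/K$ for $1\le t\le\sqrt n$.
\end{enumerate}
Conditions (A1)--(A3) are nonasymptotic forms of (C1)--(C3) in \citet{wkp}, with no growth restriction on $N$. Condition (A5) is the weak Cram\'er condition. For large $n$ it implies (A4) with $\lambda=n^{1/(b+2)}$.

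Condition (A4) replaces their (C4), which cannot hold as written. That condition asks a finite product of Bernoulli characteristic functions to be small for all large $|t|$, whereas such a product is almost periodic and returns arbitrarily close to one.

\begin{thm}\label{upper}
Under Poisson sampling and (A1)--(A4),
$$\|F-G\|+E\|F^*-F\|\le\frac{C}{\lambda\sqrt n},$$
where $C$ depends only on $K$.
\end{thm}

If $\min_{1\le t\le a}D(t)\to\infty$ for each fixed $a$, then (A4) holds with some $\lambda\to\infty$. Theorem \ref{upper} thus gives the error $o_p(n^{-1/2})$ under a condition that can be met. The next theorem shows that the bound is sharp for every $\lambda\to\infty$, even when the inequality in (A4) holds up to $t=\sqrt n$.

\begin{thm}\label{lower}
Fix $z\ne0$. There are constants $K$ and $c>0$, depending only on $z$, with the following property. Consider Poisson sampling with equal probabilities, where $n\le N/4$, $\lambda\le\sqrt n$ and $\lambda\to\infty$. For all large $n$ there are two populations, indexed by $j=1,2$, that satisfy (A1)--(A3) and
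\begin{equation}\label{profile}
D(t)\ge n/K\quad(1\le t\le\lambda/K),\qquad D(t)\ge\lambda^2/K\quad(1\le t\le\sqrt n).
\end{equation}
Their empirical distributions converge weakly to a uniform law on an interval, and the following statements hold.
\begin{enumerate}
\item[(a)] $|F_j(z)-G_j(z)|\ge c/(\lambda\sqrt n)$ for $j=1,2$.
\item[(b)] Every estimator $\hat F$ satisfies
$$\max_{j=1,2}\P_j\left\{|\hat F(z)-F_j(z)|\ge\frac{c}{\lambda\sqrt n}\right\}\ge\frac18 .$$
\item[(c)] If $\lambda\ge\log n$, then $\|F_j^{\std}-G_j^{\std}\|=O(n^{-1})$ for $j=1,2$.
\end{enumerate}
\end{thm}

Part (c) shows that the loss is due to studentization. The reason is that $\{T\le z\}$ is essentially an inequality for the sample sum of the values $y_i-\beta y_i^2$, with $\beta$ of order $zn^{-1/2}$. We place these perturbed values exactly on a lattice whose span has order $1/\lambda$. The $y_i$ themselves miss that lattice by amounts of order $n^{-1/2}$, which is enough to make $D(t)$ of order $\lambda^2$ at its frequency.

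Since $\lambda$ may grow arbitrarily slowly, convergence of the population to a uniform law gives no rate beyond $o_p(n^{-1/2})$. Under (A5) we obtain the following rate.

\begin{cor}\label{minimax}
Fix $b\ge0$ and a sufficiently large $K$. Under Poisson sampling, as $n\to\infty$ with $n\le N/4$,
$$\inf_{\hat F}\ \sup\ E\|\hat F-F\|\asymp n^{-1/2-1/(b+2)},$$
where the supremum is over populations and probabilities satisfying (A1)--(A3) and (A5). Both $F^*$ and $\bar F$ attain this rate.
\end{cor}

\section{Optimal rate for PPS sampling}

Let $\bar w=\sum_ip_iw_i$, and let $\iota$ be the imaginary unit. For PPS sampling, define
$$V=n\sum_ip_i(w_i-\bar w)^2,\quad \mu=\tau=n\sum_ip_i(w_i-\bar w)^3,\quad D(t)=\frac n2\Big(1-\Big|\sum_ip_ie^{\iota tw_i}\Big|^2\Big).$$
The functions $G$ and $G^{\std}$ and conditions (A1)--(A5) now refer to these quantities.

\begin{thm}\label{pps}
With these definitions, Theorem \ref{upper}, Theorem \ref{lower} and Corollary \ref{minimax} hold under PPS sampling.
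\end{thm}

Here $T$ is Student's statistic, with variance divisor $n$, for $n$ independent and identically distributed observations. Taking $\lambda=(n\varrho)^{1/2}$ identifies the optimal dependence on the constant in Cram\'er's condition. If (A1)--(A3) hold and $D(t)/n\ge\varrho/K$ on $[1,\sqrt n]$, where $4/n\le\varrho\le1$, then the Edgeworth remainder is $O(n^{-1}\varrho^{-1/2})$. For large $K$, this order is attained whenever $n\varrho\to\infty$ and $n\le N/4$.

\section{Two examples}

In this section the design is either Poisson or PPS sampling, the probabilities are equal, and $n\to\infty$ with $n\le N/4$.

\subsection{Coverage of the bootstrap limit}

Let $\hat q=\inf\{x:\bar F(x)\ge\gamma\}$. The bootstrap lower confidence limit of level $\gamma$ is $\hat Y-\hat q\hat V^{1/2}$. One might hope that the randomness of $\hat q$ averages out the error in Theorem \ref{lower}, but it need not.

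\begin{thm}\label{coverage}
Fix $\gamma\in(0,1)$ with $\gamma\neq1/2$. Suppose that $n\ge N^{1/2}$, $\lambda\to\infty$ and $\lambda=o\{\sqrt n/(\log n)^2\}$. There are $K$ and $c>0$, depending only on $\gamma$, such that for all large $n$ some population satisfying (A1)--(A3) and \eqref{profile} has
$$\P(\hat Y-\hat q\hat V^{1/2}\le Y)\le\gamma-\frac{c}{\lambda\sqrt n}.$$
\end{thm}

In particular, under (A5) with $b>0$, the limit can undercover by a multiple of $n^{-1/2-1/(b+2)}$.

\subsection{A population with three values}

The values used in Theorem \ref{lower} change with $n$. The same effect occurs with fixed values. Recall that $\theta$ is \emph{badly approximable} if $|\theta-p/q|\ge c/q^2$ for some $c>0$ and all rationals $p/q$. An example is $\theta=\sqrt2$.

\begin{thm}\label{three}
Let $\theta>1$ be irrational. Suppose that every $y_i$ is $0$, $1$ or $\theta$, and that each value is taken by at least $N/4$ units.
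\begin{enumerate}
\item[(a)] If $\theta$ is badly approximable, then
$$\|F-G\|\asymp n^{-3/4},\qquad\|F^{\std}-G^{\std}\|=O\{n^{-1}(\log n)^{1/2}\}.$$
If also $n\ge N^{1/2}$, then $E\|F^*-F\|\asymp E\|\bar F-F\|\asymp n^{-3/4}$.
\item[(b)] For every irrational $\theta>1$, there are $c>0$ and infinitely many integers $n$ such that $\|F-G\|\ge cn^{-3/4}$ for all $N\ge4n$.
\end{enumerate}
\end{thm}

As a special case, the one-term Edgeworth expansion of Student's statistic for the uniform law on $\{0,1,\sqrt2\}$ has a remainder of exact order $n^{-3/4}$. The bound for the standardized sum in that case is due to \citet{bobkov}.

\section{Conclusion}

Under Poisson and PPS sampling with $n\le N/4$, the multinomial bootstrap is rate-optimal on the weak Cram\'er classes of Corollary \ref{minimax}. The optimal rate is $n^{-1}$ only when $b=0$. For $b>0$, the distribution of the studentized estimator can have a fine staircase structure. The position of the steps depends on units that the sample may miss, so no modification of the bootstrap improves the worst-case rate for estimating $F$.

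We have not treated simple random sampling without replacement or multistage designs. Theorem \ref{coverage} concerns the limit based on $\bar F$ only, and is not a lower bound for all confidence procedures.

\section{Supplement}
\subsection{Proofs of the upper bounds}

The two designs are treated together, so the proofs below also establish Theorem \ref{pps}. Positive constants $c$ and $C$ depend only on the fixed constants in the statement being proved. We take $n$ large; for bounded $n$, Theorem \ref{upper} follows by enlarging $C$.

Under Poisson sampling, put $X_i=w_i(I_i-\pi_i)$ and $W_i=(1-\pi_i)w_i^2I_i$. Under PPS sampling, let $X_i+\bar w$ be the $w$-value of the $i$-th draw, and put $W_i=X_i^2$. In both cases the pairs $(X_i,W_i)$ are independent, $EX_i=0$, and
$$V=\sum EX_i^2=\sum EW_i,\qquad\mu=\sum EX_i^3,\qquad\tau=\sum EX_iW_i .$$
Let $S=\sum X_i$, $Q=\sum W_i$ and $R=(Q-V)/\sqrt V$, and note that $|\sqrt Q-\sqrt V|\le|R|$. The first three lemmas assume that, for a constant $B\ge1$,
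\begin{equation}\label{M}
n/B\le V\le Bn,\qquad\sum E(X_i^4+W_i^2)\le Bn,\qquad\sum EW_i^4\le Bn^2 .
\end{equation}

The quantity $f^2\hat V$ equals $Q$ under Poisson sampling and $Q-S^2/n$ under PPS sampling. Hence $\P(\hat V=0)\le C/n$ by \eqref{M} and Chebyshev's inequality. When $\hat V>0$,
\begin{equation}\label{self}
T\le z\iff S\le z'\sqrt Q,
\end{equation}
where $z'=z$ and $z'=z(1+z^2/n)^{-1/2}$ for the two designs, respectively.

For real $\eps$, put $\xi_i=X_i-\eps(W_i-EW_i)$ and $L=\sum\xi_i$. For $\eps\ne0$,
\begin{equation}\label{id}
S-z\sqrt Q=L-z\sqrt V+\eps\Big(\sqrt Q-\frac z{2\eps}\Big)^2-\eps\Big(\sqrt V-\frac z{2\eps}\Big)^2 .
\end{equation}
This linearization of $\sqrt Q$ is a standard device for self-normalized sums; see \citet{shao}.

With $\xi_i'$ an independent copy of $\xi_i$, define
$$D_\eps(t)=\sum E\sin^2\{t(\xi_i-\xi_i')/2\}=\frac12\sum\big(1-|Ee^{\iota t\xi_i}|^2\big).$$
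Then $D_0=D$, and $\psi(t)=Ee^{\iota tL}$ satisfies $|\psi|\le e^{-D_\eps}$. Minkowski's inequality gives
\begin{equation}\label{mink}
D_\eps^{1/2}(s+t)\le D_\eps^{1/2}(s)+D_\eps^{1/2}(t),\qquad|D_\eps^{1/2}(t)-D^{1/2}(t)|\le|t\eps|\sqrt{Bn}.
\end{equation}
Applying the first inequality to the multiple $\lceil1/t\rceil t$ of $t$, we get
\begin{equation}\label{small}
D_\eps(t)\ge\frac{t^2}{4}\min_{1\le s\le2}D_\eps(s)\qquad(0<t\le1).
\end{equation}
Finally, let $v=\var(L)$, $\kappa=\sum E\xi_i^3$ and
$$H(x)=\Phi\Big(\frac x{\sqrt v}\Big)+\frac{\kappa}{6v^{3/2}}\Big(1-\frac{x^2}v\Big)\phi\Big(\frac x{\sqrt v}\Big).$$
The Fourier--Stieltjes transform of $H$ is $g(t)=e^{-vt^2/2}\{1+\kappa(\iota t)^3/6\}$.

\begin{lemma}\label{cf}
Assume \eqref{M} and $|\eps|\le Bn^{-1/4}$. There is $t_0\in(0,1]$, depending only on $B$, such that the following hold.
\begin{enumerate}
\item[(i)] For $|t|\le t_0$, we have $D_\eps(t)\ge cnt^2$ and $|\psi(t)-g(t)|\le C(nt^4+n^2t^6)e^{-cnt^2}$.
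\item[(ii)] For $Z\in\{1,R,L/\sqrt n\}$ and all $t$, we have $|E(Z^4e^{\iota tL})|\le Ce^{-D_\eps(t)/2}$.
\item[(iii)] If $|\eps|\le B(1+|z|)/\sqrt n$, then $|H(z\sqrt V)-G(z)|\le C/n+C|\eps-z/(2\sqrt V)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{M}, $\sum E\xi_i^4\le Cn$ and $|\mu|+|\tau|\le Cn$. Also
\begin{equation}\label{vk}
v=V-2\eps\tau+O(n\eps^2),\qquad\kappa=\mu+O(n|\eps|).
\end{equation}
The second relation follows from $|\xi_i^3-X_i^3|\le2|\xi_i-X_i|(\xi_i^2+X_i^2)$ and the Cauchy--Schwarz inequality. In particular, $v/V\to1$ uniformly.

(i) Since $\sin^2x\ge x^2-x^4/3$, we have $D_\eps(t)\ge vt^2/2-Cnt^4$, which gives the first bound. For $|t|\le n^{-1/3}$ we have $\max_it^2E\xi_i^2\le Cn^{-1/6}$. Expanding the logarithm of each factor of $\psi$ then gives
$$\log\psi(t)=-vt^2/2+\kappa(\iota t)^3/6+O(nt^4).$$
The last two terms are bounded, and exponentiating proves the second bound in this range. For $n^{-1/3}<|t|\le t_0$, use $|\psi|+|g|\le C(1+n|t|^3)e^{-cnt^2}$ and $1\le n|t|^3\le n^2t^6$.

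(ii) The case $Z=1$ is clear. Otherwise $Z=\sum Z_i$, where $Z_i$ is a centered function of $(X_i,W_i)$ and $\sum E|Z_i|^k\le C$ for $k=2,3,4$. Put $\psi_i=Ee^{\iota t\xi_i}$. By the Cauchy--Schwarz inequality,
$$\sum|E(Z_ie^{\iota t\xi_i})|=\sum|E\{Z_i(e^{\iota t\xi_i}-\psi_i)\}|\le CD_\eps^{1/2}(t).$$
Expand $Z^4$ and group the terms according to which indices coincide. Each term involves at most four indices, and the product of $|\psi_i|$ over the other indices is at most $e^{2-D_\eps(t)}$. The total is therefore at most $C\{1+D_\eps(t)\}^2e^{-D_\eps(t)}$.

(iii) By \eqref{vk},
$$z\sqrt{V/v}=z+z\eps\tau/V+O(|z|\eps^2),\qquad\kappa v^{-3/2}=\mu V^{-3/2}+O(|\eps|n^{-1/2}).$$
Apply Taylor's formula at $z$. The intermediate points have modulus at least $|z|/2$, so the Gaussian factors absorb all powers of $z$.
\end{proof}

\begin{lemma}\label{smooth}
Assume \eqref{M}. For $0<r\le\sqrt n$,
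$$\|F-G\|\le\frac C{r\sqrt n}+CJ,\qquad\text{where}\quad J=e^{B^2r^2}\int_{t_0}^{\max(r,t_0)}e^{-D(t)/4}\,dt .$$
\end{lemma}

\begin{proof}
We have $\sup_z|G(z')-G(z)|\le C/n$. By \eqref{self}, it therefore suffices to compare $\P(S\le z\sqrt Q)$ with $G(z)$. Since $ES^4\le Cn^2$ and $\P(Q\le V/2)\le C/n$, we have $\P(|S|\ge n^{1/4}\sqrt Q)\le C/n$. This settles the case $|z|>n^{1/4}$.

For $|z|\le n^{1/4}$, take
$$\eps=z/(2\sqrt V),\qquad x=z\sqrt V,\qquad\Lambda=\max\{t_0,\ r/(1+|z|)\}.$$
For $t_0<t\le\Lambda$, \eqref{mink} gives $D_\eps(t)\ge D(t)/2-B^2r^2$. Hence, with $J_1=n^{-1/2}+J$,
\begin{equation}\label{J}
\int_{t_0}^\Lambda e^{-D_\eps(t)/2}\,dt\le J,\qquad\int_{-\Lambda}^\Lambda e^{-D_\eps(t)/2}\,dt\le CJ_1 .
\end{equation}

Let $\eta$ be independent of the sample, with density proportional to $\{\sin(u/8)/u\}^8$. Then $E\eta^4<\infty$, and its characteristic function $\hat\eta$ vanishes outside $[-1,1]$ and satisfies $\hat\eta(t)=1+O(t^2)$. Fourier inversion, Lemma \ref{cf}(i) and \eqref{J} give
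\begin{equation}\label{inv}
|\P(L+\eta/\Lambda\le x)-H(x)|\le\int\frac{|\psi(t)\hat\eta(t/\Lambda)-g(t)|}{|t|}\,dt\le\frac Cn+CJ .
\end{equation}
By Lemma \ref{cf}(iii), $H(x)=G(z)+O(n^{-1})$.

A constant multiple of the density of $\eta$ dominates the indicator of $[-1,1]$. For $a\ge1/\Lambda$ and $Z$ as in Lemma \ref{cf}(ii), it follows that
\begin{equation}\label{conc}
E(Z^4;|L-x|\le a)\le Ca\int_{-1/a}^{1/a}|E(Z^4e^{\iota tL})|\,dt\le CaJ_1 .
\end{equation}

By \eqref{id}, the events $\{S\le z\sqrt Q\}$ and $\{L+\eta/\Lambda\le x\}$ agree outside
$$\mathcal E=\{|L-x|\le|\eps|R^2+|\eta|/\Lambda\}.$$
This is also true for $z=0$, when $L=S$. Put $\Xi=\max(1,|R|,|\eta|)$ and $a_0=B(1+|z|)/r$, so that $a_0\ge\max(|\eps|,1/\Lambda)$. Then $\mathcal E$ is covered by the events
$$\mathcal E_j=\{|L-x|\le8a_04^j,\ \Xi\ge2^j\},\qquad j\ge0 .$$
Since $\eta$ is independent of $L$, \eqref{conc} also holds with $Z=\Xi$. For $|z|\le1$ we obtain
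$$\P(\mathcal E)\le C\sum_j2^{-4j}4^ja_0J_1\le CJ_1/r .$$
For $|z|>1$, use $\Xi^3|L|/\sqrt n\le\Xi^4+L^4/n^2$ to obtain
$$\P(\mathcal E,\ |L|\ge|x|/2)\le C\sum_j\frac{4^ja_0J_1}{2^{3j}|z|}\le CJ_1/r .$$
On the rest of $\mathcal E$, either $R^2\ge V/2$ or $|\eta|\ge t_0\sqrt V/4$, and this has probability at most $C/n$. Finally, $J/r\le J/t_0$, because $J=0$ for $r\le t_0$. Together with \eqref{inv}, these bounds prove the lemma.
\end{proof}

The next lemma uses subadditivity in the manner of \citet{halasz}.

\begin{lemma}\label{integral}
Assume \eqref{M} and (A4). For each fixed $a>0$,
$$\int_{t_0}^\lambda e^{-aD(t)}\,dt\le Cn^{-1/2}e^{-c\lambda^2}.$$
\end{lemma}

\begin{proof}
By \eqref{small}, $D\ge c\lambda^2$ on $[t_0,\lambda]$. Split this range into at most $C\lambda$ closed intervals of length at most $t_0$. Let $t_*$ minimize $D$ on one of them. For $t$ in that interval, Lemma \ref{cf}(i) and \eqref{mink} give
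$$cn(t-t_*)^2\le D(t-t_*)\le4D(t).$$
Thus $D(t)\ge c\lambda^2+cn(t-t_*)^2$, with a smaller $c$. Integrate and sum over the intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $A_k=\sum_i\pi_i|w_i|^k$. By (A1) and (A3), $A_k\le Cn$ for $0\le k\le8$. Each bootstrap unit keeps its $w_i$ and $\pi_i$. Define $A_k^*$, $V^*$, $D^*$ and $G^*$ by the earlier formulas, with the same $n$ and, under PPS sampling, with $p_j^*=\pi_j^*/\sum_l\pi_l^*$. The normalizing factor cancels in $T^*$, so Lemma \ref{smooth} applies to $F^*$ whenever the bootstrap population satisfies \eqref{M}. For either population, \eqref{M} follows from $V\ge cn$, $A_4\le Cn$ and $A_8\le Cn^2$.

\emph{Moments.} Under both designs, $\var(\sum I_ia_i/\pi_i)\le\sum a_i^2/\pi_i$ for any numbers $a_i$. Hence $E(\hat N/N-1)^2\le C/n$, and $\mathcal A=\{N/2\le\hat N\le2N\}$ has probability at least $1-C/n$. Moreover,
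$$E_*\sum a_j^*=\frac N{\hat N}\sum\frac{I_ia_i}{\pi_i},\qquad\var_*\sum a_j^*\le\frac N{\hat N}\sum\frac{I_ia_i^2}{\pi_i}.$$
It follows that $E(A_8^*;\mathcal A)\le Cn$. If $|a_i|\le\pi_i|w_i|^k$ with $0\le k\le4$, it also follows that
$$E\Big\{\Big(\sum a_j^*-\sum a_i\Big)^2;\mathcal A\Big\}\le C(A_{2k}+A_k^2/n)\le Cn .$$
The quantities $V/n$, $\mu/n$, $\tau/n$ and $A_4/n$ are smooth functions of finitely many such sums divided by $n$. Markov's inequality therefore gives an event $\mathcal B\subset\mathcal A$, of probability at least $1-C/n$, on which the bootstrap population satisfies \eqref{M} and for which
$$E(\|G^*-G\|;\mathcal B)\le C/n .$$
We use one constant $B=B(K)$ for both populations.

\emph{Smoothness.} We claim that
\begin{equation}\label{laplace}
E\{e^{-D^*(t)/4};\mathcal A\}\le e^{-cD(t)} .
\end{equation}
We use the inequality $e^{-x}\le1-x/2$ on $[0,3/2]$. Under Poisson sampling, let $d_i\le2\pi_i$ be the $i$-th term of $D(t)$. On $\mathcal A$,
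$$E_*e^{-D^*(t)/4}\le\exp\Big(-\sum\frac{I_id_i}{16\pi_i}\Big),$$
and the right side has expectation at most $e^{-D(t)/32}$.

For PPS sampling, put $\mathcal K(w,w')=\sin^2\{t(w-w')/2\}$. For independent and identically distributed $\zeta_1,\ldots,\zeta_m$, with $m\ge2$ and $0\le a\le m$,
\begin{equation}\label{hoef}
E\exp\Big\{-\frac a{m^2}\sum_{i,j}\mathcal K(\zeta_i,\zeta_j)\Big\}\le\exp\Big\{-\frac a4E\mathcal K(\zeta_1,\zeta_2)\Big\}.
\end{equation}
Indeed, the double average is at least half the corresponding $U$-statistic. As in \citet{hoeffding}, that statistic is an average over permutations of means of $\lfloor m/2\rfloor\ge m/3$ independent terms. Jensen's inequality then gives \eqref{hoef}.

By (A1), $D^*(t)\ge K^{-4}nN^{-2}\sum_{i,j}\mathcal K(w_i^*,w_j^*)$, and each of the $n$ sample draws has probability at least $1/(K^2n)$ in Step 1. Apply \eqref{hoef} first with $m=N$, given the sample, and then with $m=n$. This proves \eqref{laplace}.

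\emph{Conclusion.} Apply Lemma \ref{smooth} with $r=\delta\lambda$, where $0<\delta\le1$. By \eqref{laplace} and Lemma \ref{integral},
$$\|F-G\|+E(\|F^*-G^*\|;\mathcal B)\le\frac C{\delta\lambda\sqrt n}+\frac C{\sqrt n}e^{(B^2\delta^2-c)\lambda^2}.$$
Choose $\delta$ with $B^2\delta^2\le c/2$. The remaining contributions to $E\|F^*-F\|$ are at most $C/n\le C/(\lambda\sqrt n)$.
\end{proof}

For the standardized estimator, Esseen's smoothing inequality and Lemma \ref{cf}(i) with $\eps=0$ give, for $r\ge t_0$,
\begin{equation}\label{esseen}
\|F^{\std}-G^{\std}\|\le\frac Cn+\frac C{r\sqrt n}+C\int_{t_0}^re^{-D(t)}\,\frac{dt}t .
\end{equation}

\subsection{Proofs of the lower bounds}

From now on the probabilities are equal and $f\le1/4$. For a small number $\beta$, put $u(y)=y-\beta y^2$. With $y$ and $y'$ drawn independently and uniformly from the population, define
$$d(t)=E\sin^2\{t(y-y')/2\},\qquad d_u(t)=E\sin^2[t\{u(y)-u(y')\}/2].$$
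Both functions satisfy \eqref{small}. Choose
$$\rho=1,\ \ \eps=\beta/(1-f)\quad\text{(Poisson)},\qquad\rho=1-2\beta\bar Y,\ \ \eps=\beta/\rho\quad\text{(PPS)}.$$
Direct substitution shows that, under both designs,
\begin{equation}\label{Lu}
L=\rho^{-1}\sum_i(I_i-f)u(y_i),\qquad D(t)\ge\frac n4d(t),\qquad D_\eps(t)\ge\frac n4d_u(t/\rho).
\end{equation}
In the Poisson case, the two inequalities use $\sin^2(a-a')\le2\sin^2a+2\sin^2a'$.

We call the population \emph{resonant}, with span $h\in[n^{-1},1]$ and constant $B$, if
\begin{gather*}
\max_i|y_i|\le B,\qquad V\ge n/B,\qquad B^{-1}\le|\beta|\sqrt n\le B,\\
u(y_i)\in h\mathbb Z\ \text{ for all }i,\qquad d_u(t)\ge\frac1{B\sqrt n}\ \text{ for }1\le t\le\pi/h .
\end{gather*}
Such a population satisfies \eqref{M} with a constant depending only on $B$. For a given $z$, define
$$\omega=\frac1h\Big\{\rho z\sqrt V+f\sum_iu(y_i)\Big\},\qquad\Delta=1+\Big|\sqrt V-\frac z{2\eps}\Big| .$$
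We call $\omega$ the phase. Let $\langle\omega\rangle$ be its distance to the nearest integer. Let $\sigma(\omega)=1/2-\omega+\lfloor\omega\rfloor$ be the sawtooth function from the lattice expansion of \citet{esseen}.

\begin{lemma}\label{saw}
For a resonant population and $|z|\le B$,
$$\Big|F(z)-G(z)-\frac{h\phi(z)}{\sqrt V}\sigma(\omega)\Big|\le\frac{C\Delta^2}n+C\min\Big\{\frac h{\sqrt n},\frac{\Delta^2}{n\langle\omega\rangle}\Big\}.$$
\end{lemma}

\begin{proof}
Put $h'=h/\rho$, $x=z\sqrt V$ and $M=h^{-1}\sum I_iu(y_i)$. Then $M$ is an integer and $L-x=h'(M-\omega)$. By \eqref{small} and \eqref{Lu},
\begin{equation}\label{high}
D_\eps(t)\ge c\sqrt n\qquad(t_0\le t\le\pi/h').
\end{equation}

Let $x^+=x+h'\sigma(\omega)$. The variable $(L-x^+)/h'$ takes values in $\mathbb Z+1/2$, and it is negative exactly when $L\le x$. For $j\in\mathbb Z+1/2$, the function $\sin(js)/\sin(s/2)$ has mean $\mathrm{sign}(j)$ over $[-\pi,\pi]$. Therefore
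$$\P(L\le x)=\frac12-\frac1{2\pi}\int_{-\pi/h'}^{\pi/h'}\mathrm{Im}\{e^{-\iota tx^+}\psi(t)\}\frac{h'/2}{\sin(th'/2)}\,dt .$$
The inversion formula for $H(x^+)$ has the same form, with $g$ in place of $\psi$, the kernel $1/t$, and integration over $\mathbb R$. The two kernels differ by at most $C|t|$ on $[-\pi/h',\pi/h']$. By Lemma \ref{cf}(i) and \eqref{high}, $\P(L\le x)=H(x^+)+O(n^{-1})$.

Between $x$ and $x^+$ we have $H'=\phi(z)/\sqrt V+O(n^{-1})$. Also $h'/h=1+O(n^{-1/2})$ and $\eps-z/(2\sqrt V)=O(\Delta/n)$. Lemma \ref{cf}(iii) now gives
$$\P(L\le x)=G(z)+h\phi(z)V^{-1/2}\sigma(\omega)+O(\Delta/n).$$

It remains to compare $\{T\le z\}$ with $\{L\le x\}$. Note that $|z-z'|\sqrt Q\le C(\sqrt V+|R|)/n$. By \eqref{self} and \eqref{id}, the two events agree unless $\hat V=0$ or
$$|L-x|\le a(1+R^2),\qquad a=C\Delta^2/\sqrt n .$$
Fourier inversion on the lattice, with Lemma \ref{cf} and \eqref{high}, gives $E(1+R^4;M=k)\le Ch/\sqrt n$ for every integer $k$. The last displayed event thus has probability at most
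$$\frac{Ch}{\sqrt n}\sum_k\min\Big\{1,\frac{a^2}{h^2(k-\omega)^2}\Big\}.$$
The integer nearest to $\omega$ contributes at most $\min\{1,a/(h\langle\omega\rangle)\}$ to the sum. The other integers together contribute at most $Ca/h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{Construction.} Put $s=1/(1+|z|)$, $k=\lceil\delta\lambda\rceil$ and $h=s/(3k)$. The constant $\delta\in(0,1)$ is chosen below, and until then $c$ and $C$ do not depend on it. Assign the classes $1,\ldots,3k$ cyclically to the $N$ units. Let $V_\circ$ be the value of $V$ when each unit of class $j$ has value $jh$. Then $V_\circ/n$ is $(1-f)s^2/3+o(1)$ under Poisson sampling and $s^2/12+o(1)$ under PPS sampling. Take
$$\beta=\frac{(1-f)z}{2\sqrt{V_\circ}}\quad\text{(Poisson)},\qquad\beta=\frac z{2\sqrt{V_\circ}}\quad\text{(PPS)},$$
so that $c\le|\beta|\sqrt n\le2|z|/s$. Now give each unit of class $j$ the value
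$$x_j=\frac{2jh}{1+\sqrt{1-4\beta jh}},$$
which satisfies $u(x_j)=jh$. Call this population $\mathcal F_0$.

For $1\le\ell\le1/f$, obtain $\mathcal F_\ell$ from $\mathcal F_{\ell-1}$ by moving one previously unmoved unit from its class $j<3k$ to class $j+1$. In every $\mathcal F_\ell$, each class has relative frequency $(3k)^{-1}\{1+O(k/n)\}\ge1/(6k)$. Since $x_j=jh+O(n^{-1/2})$, the empirical distributions converge to the uniform law on $[0,s]$, and (A1)--(A3) hold. Both $\sqrt V$ and $z/(2\eps)$ equal $\sqrt{V_\circ}+O(1)$, so $\Delta\le C$.

\emph{Smoothness.} The bound on the class frequencies gives
$$d_u(t)\ge\frac18\left[1-\Big\{\frac{\sin(st/2)}{3k\sin(ht/2)}\Big\}^2\right]\ge c\qquad(1\le t\le\pi/h).$$
For the last step, the ratio has modulus at most $1/2$ when $t\ge2\pi/s$, and it converges uniformly to $\sin(st/2)/(st/2)$ on $[1,2\pi/s]$. Thus each $\mathcal F_\ell$ is resonant.

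For $j\le k$, the second differences
$$e_j=x_{j+2k}-2x_{j+k}+x_j=(2\beta s^2/9)\{1+o(1)\}$$
satisfy $c\le|e_j|\sqrt n\le1$. Let $\chi$ be the characteristic function of the population, and let $\alpha$ be an argument of $\chi(t)$. Then $d(t)\ge\{1-|\chi(t)|\}/2=E\sin^2\{(ty-\alpha)/2\}$. Also
$$\sin^2(te_j/2)\le6\sum_{i=0}^2\sin^2\{(tx_{j+ik}-\alpha)/2\}.$$
Hence
\begin{equation}\label{quad}
d(t)\ge\frac1{36k}\sum_{j=1}^k\sin^2(te_j/2)\ge\frac{ct^2}n\qquad(0\le t\le\sqrt n).
\end{equation}
In this range, Minkowski's inequality and \eqref{quad} give $d_u^{1/2}(t)\le d^{1/2}(t)+Ct/\sqrt n\le Cd^{1/2}(t)$. Since $\pi/h\ge\delta\lambda$, we obtain
\begin{equation}\label{dd}
d(t)\ge c\quad(1\le t\le\delta\lambda),\qquad nd(t)\ge c\delta^2\lambda^2\quad(1\le t\le\sqrt n).
\end{equation}
Once $\delta$ is fixed, this proves \eqref{profile}. Part (c) then follows from \eqref{small} and \eqref{esseen} with $r=\sqrt n$.

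\emph{Moving the phase.} In passing from $\mathcal F_0$ to $\mathcal F_\ell$, the sum $f\sum u(y_i)$ increases by $\ell fh$, and the first three population moments change by $O(h/n)$. So $V$ changes by $O(h)$, $\rho$ changes by $O(hn^{-3/2})$, and $G$ changes by $O(n^{-3/2})$. The phases therefore satisfy
$$\omega_\ell=\omega_0+\ell f+O(n^{-1/2}).$$
Modulo one, the points $\ell f$ leave no gap longer than $1/4$. Hence one population has the fractional part of its phase in $[1/8,7/16]$, and another has it in $[9/16,7/8]$. Index these two by $1$ and $2$. Lemma \ref{saw} gives
$$F_1(z)-G_1(z)\ge\frac{ch}{\sqrt n}-\frac Cn,\qquad F_2(z)-G_2(z)\le-\frac{ch}{\sqrt n}+\frac Cn .$$
For large $n$, $h\ge s/(6\delta\lambda)\ge s/(6\delta\sqrt n)$. Choose $\delta$ so small that $C/n\le ch/(2\sqrt n)$. After reducing $c$, we obtain (a) and $F_1(z)-F_2(z)\ge2c/(\lambda\sqrt n)$.

\emph{Estimation.} We use Le Cam's two-point argument. The two populations differ in at most $1/f$ units. The probability that none of these is selected is at least $(1-f)^{1/f}\ge1/4$ under Poisson sampling, and at least $(1-1/n)^n\ge1/4$ under PPS sampling. On that event the data are the same for both populations, so $\hat F(z)$ is at distance at least $c/(\lambda\sqrt n)$ from one of $F_1(z)$ and $F_2(z)$. The two probabilities in (b) thus sum to at least $1/4$.
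\end{proof}

\begin{proof}[Proof of Corollary \ref{minimax}]
Take $\lambda=n^{1/(b+2)}$. The upper bound follows from Theorem \ref{upper} and \eqref{jensen}. For $t\ge\lambda/K$ we have $nt^{-b}\le K^b\lambda^2$, so \eqref{profile} implies (A5) with constant $K^{b+1}$. The lower bound follows from Theorem \ref{lower}(b) with $z=1$.
\end{proof}

The last lemma shows that averaging over bootstrap populations removes the sawtooth term, although $F$ contains it.

\begin{lemma}\label{average}
Consider resonant populations with a fixed constant $B$, and points $|z|\le B$ with $\Delta=O(1)$. Suppose that $h\sqrt n/(\log n)^2\to\infty$, that every value occurring in the population has relative frequency at least $n^{-2/3}$, and that
\begin{equation}\label{weyl}
Nd(2\pi j\rho f/h)\to\infty\quad\text{for each integer }j\ge1 .
\end{equation}
Then $\bar F(z)=G(z)+o(h/\sqrt n)$, uniformly over a set of samples of probability $1-O(n^{-1})$.
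\end{lemma}

\begin{proof}
Call a sample good if each value has at least half its population relative frequency, and the first three sample moments are within $n^{-1/2}\log n$ of the population moments. A Poisson sample has size at least $n/2$ with probability $1-O(n^{-1})$, and given its size it is a simple random sample. The Chernoff bounds, which hold with and without replacement \citep{hoeffding}, show that the sample is good with probability $1-O(n^{-1})$.

Fix any sequence of good samples. With conditional probability $1-O(n^{-1})$, the bootstrap population has at least a quarter of each population relative frequency, and its first three moments are within $2n^{-1/2}\log n$ of the population moments. It is then resonant with the same $\beta$ and $h$ and with constant $16B$. Moreover, $\Delta^*=O(\log n)$ and $\|G^*-G\|=O(n^{-1}\log n)$.

Completing the square in the definition of the phase gives
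\begin{align*}
h\omega&=n\bar Y+z^2/(4\eps)-\eps(\Delta-1)^2&&\text{(Poisson)},\\
h\omega&=(n-z^2)u(\bar Y)+z^2/(4\beta)-\beta(\Delta-1)^2&&\text{(PPS)}.
\end{align*}
The same identities hold for the bootstrap population. Since $u'(\bar Y)=\rho$ in the PPS case, under both designs
$$\omega^*=\omega+\frac{\rho f(Y^*-Y)}h+O\Big\{\frac{(\log n)^2}{h\sqrt n}\Big\}.$$
Given the sample, $Y^*$ is a sum of $N$ independent draws from it. Because the sample is good, $|E_*e^{\iota tY^*}|\le e^{-Nd(t)/4}$. By \eqref{weyl} and Weyl's criterion, $\omega^*$ modulo one converges in conditional law to the uniform distribution. Consequently,
$$E_*\sigma(\omega^*)\to0,\qquad E_*\min\Big\{1,\frac{(\log n)^2}{h\sqrt n\langle\omega^*\rangle}\Big\}\to0 .$$
Apply Lemma \ref{saw} to $F^*$ and take $E_*$. The exceptional bootstrap populations contribute $O(n^{-1})=o(h/\sqrt n)$. The conclusion is uniform because the sequence of good samples was arbitrary.
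\end{proof}

\begin{proof}[Proof of Theorem \ref{coverage}]
Use the populations $\mathcal F_\ell$ constructed for $z=\Phi^{-1}(\gamma)$. Let $\zeta=z+O(n^{-1/2})$ solve $G(\zeta)=\gamma$ for $\mathcal F_0$. At the point $\zeta$ we still have $\Delta=O(1)$ and $\omega_\ell=\omega_0+\ell f+O(n^{-1/2})$. Choose a population whose phase at $\zeta$ has fractional part in $[9/16,7/8]$, and put $\zeta_+=\zeta+h/(64\sqrt V)$. The fractional part at $\zeta_+$ lies in $[9/16,15/16]$. Taylor's formula and Lemma \ref{saw} give
$$G(\zeta_+)=\gamma+\frac{h\phi(z)}{64\sqrt V}+O(n^{-1}),\qquad F(\zeta_+)\le\gamma-\frac{3h\phi(z)}{64\sqrt V}+O(n^{-1}).$$

To check \eqref{weyl}, note that $t=2\pi j\rho f/h\asymp f\lambda$ is eventually below $\sqrt n$. If $t\ge1$, then $Nd(t)\ge c\lambda^2$ by \eqref{dd}. If $t<1$, then \eqref{small} and \eqref{dd} give $Nd(t)\ge cNf^2\lambda^2\ge c\lambda^2$, because $n^2\ge N$. The other assumptions of Lemma \ref{average} hold since $h\asymp1/\lambda$ and each class has frequency at least $1/(6k)$.

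With probability $1-O(n^{-1})$ we thus have $\bar F(\zeta_+)>\gamma$, and hence $\hat q\le\zeta_+$. The coverage probability is at most $F(\zeta_+)+O(n^{-1})\le\gamma-c/(\lambda\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
Conditions (A1)--(A3) hold with $K$ depending on $\theta$.

\emph{Upper bounds in (a).} With $x=t/(2\pi)>0$, we have $d(t)\ge c(\langle x\rangle+\langle\theta x\rangle)^2$. Let $m$ be the integer nearest to $x$. If $m=0$, then $\langle x\rangle=x$. If $m\ge1$, then $c/m\le\langle\theta m\rangle\le\theta\langle x\rangle+\langle\theta x\rangle$. Thus
\begin{equation}\label{dio}
d(t)\ge c\min(t^2,t^{-2})\qquad(t>0),
\end{equation}
and (A5) holds with $b=2$. Theorem \ref{upper} and \eqref{jensen} give the bounds $O(n^{-3/4})$. The bound for $F^{\std}$ follows from \eqref{esseen}, with $r$ a small multiple of $(n/\log n)^{1/2}$.

\emph{Lower bounds for $\|F-G\|$.} Take a continued fraction convergent $p/q$ of $\theta$ such that
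$$|\theta-p/q|\asymp n^{-1/2},\qquad q\le Cn^{1/4}.$$
In (a) such a convergent exists for every large $n$, with $q\asymp n^{1/4}$, because successive denominators have bounded ratios. In (b), start from any convergent with large $q$ and set $n=\lceil|\theta-p/q|^{-2}\rceil\ge q^4$. Put
$$\beta=\frac{\theta-p/q}{\theta^2-p/q},\qquad h=\frac{1-\beta}q .$$
Then $|\beta|\asymp n^{-1/2}$ and $h\ge cn^{-1/4}$, and
$$u(0)=0,\qquad u(1)=qh,\qquad u(\theta)=ph .$$

For $1\le t\le\pi/h$, now write $x=th/(2\pi)\le1/2$, so that $d_u(t)\ge c(\langle qx\rangle+\langle px\rangle)^2$. Let $m$ be the integer nearest to $qx$. If $m=0$, then $\langle qx\rangle=qx\ge c$. Otherwise $0<m<q$, and since $p$ and $q$ are coprime,
$$1/q\le\langle pm/q\rangle\le\langle px\rangle+(p/q)\langle qx\rangle .$$
Hence $d_u(t)\ge c/q^2\ge cn^{-1/2}$, and the population is resonant.

As $z$ ranges over $|z-2\eps\sqrt V|\le h/\sqrt V$, both $z$ and $\Delta$ stay bounded and the phase covers a full period. Choose $z$ so that $\omega$ has fractional part $1/4$. Lemma \ref{saw} gives
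$$F(z)-G(z)=\frac{h\phi(z)}{4\sqrt V}+O(n^{-1})\ge cn^{-3/4}.$$

\emph{Lower bounds for the bootstrap.} In (a), $t=2\pi j\rho f/h\asymp fn^{1/4}$. If $n^2\ge N$, then \eqref{dio} gives $Nd(t)\ge c\sqrt n$, so Lemma \ref{average} applies at the chosen $z$. With probability $1-O(n^{-1})$ we therefore have $F(z)-\bar F(z)\ge cn^{-3/4}$. This proves the lower bound for $\bar F$, and \eqref{jensen} gives the one for $F^*$.
\end{proof}

\end{document}
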